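# Causal Parent Search without Instance Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many atomic interventions are needed to find the parent of the reward node in a causal bandit with an unknown graph. Konobeev, Etesami and Kiyavash proposed a randomized parent search (RAPS) and stated that it is optimal on every instance, even among learners that know the graph up to relabeling. We show that no learner has this property and determine what is possible instead. If a learner tailored to the unlabeled instance needs $k$ expected interventions, then $2^{(1/4+o(1))k^2}$ interventions are sufficient, and sometimes necessary, without that knowledge. The best competitive ratio on $n$-node graphs is $\Theta(n/\sqrt{\log n})$. If the benchmark must be fast for every position of the parent, the best ratio is $\Theta(n\log\log n/\log^2 n)$. One algorithm attains all three bounds. Finally, we show that the formula proposed for the exact cost can be off by a factor $\Omega(n)$ in either direction, and we find the best guarantee expressible in terms of it.

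## 1 Introduction

In a causal bandit, the arms are interventions on the variables of a causal graph (Lattimore et al., 2016). When the reward has a single parent, finding that parent reduces the problem to a small ordinary bandit. The number of nodes intervened on during this search is therefore a natural measure of the cost of not knowing the graph.

Konobeev et al. (2025) study this search in a model where an intervention reveals the descendants of a node and whether the reward responds. Their algorithm, RAPS, repeatedly intervenes on a random node that could still be the parent. They give a formula $H$ for its expected cost, and state that $H$ is also a lower bound for every learner that is correct on all relabelings of the graph. This would mean that the shape of the graph is of no use to the learner, and that RAPS cannot be improved on any instance.

However, a node that cannot be the parent can still be worth an intervention, because its descendant set helps the learner tell other nodes apart. We determine how much this can help. Our contributions are the following.

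- We prove that an optimal cost of $k$ with knowledge of the unlabeled graph becomes $2^{(1/4+o(1))k^2}$ in the worst case without it (Section 4). The best competitive ratio is thus $\Theta(n/\sqrt{\log n})$, rather than 1.
- We give an algorithm that attains these bounds and never costs more than four times as much as RAPS (Section 5).
- We show that $H$ is neither the cost of RAPS nor a lower bound, and that the best general guarantee in terms of $H$ is $\Theta(\sqrt{nH})$. Both original statements do hold on graphs without v-structures (Section 6).
- We determine the best ratio when the benchmark is charged for its worst parent (Section 7).

## 2 Related Work

Lu et al. (2021) locate the reward parent using the essential graph, and prove minimax regret lower bounds when their identifiability assumptions are dropped. Shahverdikondori et al. (2025) show that parent identification can conflict with regret minimization, and that knowing the graph does not improve their worst-case regret bounds. Neither paper compares learners instance by instance. Searching a known, labeled graph with reachability questions was studied by Parameswaran et al. (2011).

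The closest work is Konobeev et al. (2025), from which we take the model, the benchmark and RAPS. Our results contradict their Theorems 6.1 and G.1, numbered as in the arXiv version. We do not examine their logarithmic and sublinear upper bounds. Our algorithm inherits every valid bound for RAPS up to a factor of four.

The benchmark is a form of instance optimality (Fagin et al., 2003) with an unlabeled certificate, as introduced by Grossman et al. (2020). Ben-Eliezer et al. (2025) prove polynomial gaps of this kind for detecting substructures in graphs and functions. Ben-Eliezer et al. (2026) show that the gap for collision detection is logarithmic below the birthday threshold. Those results concern different oracles. Our Lemma A.1 is the analogue of the uniform-embedding lemma in the latter paper.

Our constructions adapt the address function from decision-tree complexity. The counting step in Appendix E encodes a hypothesis by its positions of disagreement, as in Ben-David et al. (2009).

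## 3 Preliminaries

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ nodes. We write $A(X)$ and $D(X)$ for the ancestors and descendants of $X$, both including $X$, and $\bar D(X)=D(X)\setminus\{X\}$. Let $V^+=V\cup\{\varnothing\}$, with $A(\varnothing)=\emptyset$. For $Y,P\in V^+$ put
$$d(Y,P)=|A(Y)\triangle A(P)|.$$
We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

A *pattern* of length $k$ is a transitive relation $\prec$ on $[k]$ such that $i\prec j$ implies $i<j$. Let $\Pi_k$ be the set of these patterns. We use one external result: the number of partial orders on $[k]$ is $2^{k^2/4+3k/2+O(\log k)}$ (Kleitman and Rothschild, 1975). Hence
$$|\Pi_k|\le 2^{k^2/4+O(k)}.\tag{1}$$

### 3.1 Problem Setting

An instance is a pair $(G,P)$, where $P\in V^+$ is the parent of the reward, and $P=\varnothing$ means that there is none. The learner sees the nodes through a uniformly random labeling by $[n]$. An intervention on $X$ returns $D(X)$ and the *reward bit* $\mathbb I\{X\in A(P)\}$.

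Let $N_{\mathcal L}(G,P)$ be the number of distinct nodes on which the learner $\mathcal L$ intervenes before it answers. Repeated interventions can be answered from memory, so we assume that competing learners make none. Expectations are over the labeling and the learner's random seed.

A learner is *$G$-correct* if it almost surely outputs $P$ on $(G,P)$, for every $P\in V^+$. This is the class of learners in Theorem G.1 of Konobeev et al. The benchmark is
$$\mathrm{OPT}(G,P)=\inf_{\mathcal L\ G\text{-correct}}\mathbb E[N_{\mathcal L}(G,P)].$$

An *agnostic* learner is fixed before the instance is chosen and is correct with probability at least $2/3$ on every instance. Its *competitive ratio* is the maximum of $\mathbb E[N_{\mathcal L}(G,P)]/\mathrm{OPT}(G,P)$ over $n$-node instances.

RAPS starts with the candidate set $V$ and intervenes on a uniformly random candidate $X$. If the reward bit is 1, it keeps the candidates in $\bar D(X)$. Otherwise it keeps those outside $D(X)$. When no candidate remains, it returns the last node with reward bit 1, or $\varnothing$ if there was none. Theorems 6.1 and G.1 of Konobeev et al. together assert that $\mathbb E[N_{\rm RAPS}]=H=\mathrm{OPT}$, where
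$$H(G,P)=\sum_{X\in V}\frac1{|S_X|},\qquad S_X=\bigl(A(P)\triangle A(X)\bigr)\cup\{X\}.$$

After intervening on a set $Q$, any learner can compute the set of consistent hypotheses
$$C(Q)=\{Y\in V^+ : A(Y)\cap Q=A(P)\cap Q\}.$$
We call $Q$ a *certificate* if $C(Q)=\{P\}$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *(a) A $G$-correct learner almost surely holds a certificate when it stops. (b) If $C(Q)\cap V\subseteq Q$, then $Q$ is a certificate.*

In particular, $1\le\mathrm{OPT}\le n$.

**Remark.** Our lower bounds also apply to learners that see raw samples. Let each variable be the OR of its parents, with sources equal to 0, and let the reward equal the value of $P$. Then $do(X=1)$ returns exactly the indicator of $D(X)$ and the reward bit, while $do(X=0)$ and $do()$ return zeros. Every ancestral effect and reward effect in this model has size 1.

## 4 Competitive Analysis

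Our main result concerns the Partial Order Parent Search algorithm (POPS) of Section 5. Part (i) is proved in Appendix B, and the rest of this section in Appendix C.

**Theorem 4.1.** *There is a constant $c$ for which the following hold.*

*(i) POPS is always correct, and on every instance*
$$\mathbb E[N_{\rm POPS}]\le\min\left\{n,\ 4\,\mathbb E[N_{\rm RAPS}],\ 2^{\mathrm{OPT}^2/4+c\,\mathrm{OPT}}\right\}.$$

*(ii) For all integers $k,n\ge c$ and every agnostic learner $\mathcal L$, some $n$-node instance has $\mathrm{OPT}\le k$ and*
$$\mathbb E[N_{\mathcal L}]\ge\min\left\{n/c,\ 2^{k^2/4-ck\log k}\right\}.$$

The theorem identifies a threshold at $2\sqrt{\log n}$. For fixed $\gamma<2$, POPS solves every instance with $\mathrm{OPT}\le\gamma\sqrt{\log n}$ using at most $n^{\gamma^2/4+o(1)}$ expected interventions. For fixed $\gamma>2$, every agnostic learner needs $\Omega(n)$ interventions on some such instance.

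The lower bound uses two layers of addresses. About $k/2$ interventions give distinct addresses to about $2^{k/2}$ nodes. Intervening on a chosen $k/2$ of these nodes then singles out one of roughly $2^{k^2/4}$ nodes in the next layer. One node of that layer reveals $P$. The unlabeled graph specifies its address, but no intervention on another node indicates that it is special.

**Corollary 4.2.** *The smallest competitive ratio of an agnostic learner is $\Theta(n/\sqrt{\log n})$, and POPS attains this order. The ratio of RAPS is $\Theta(n)$.*

The separation also holds for cumulative regret, where the learner need not certify anything.

**Corollary 4.3.** *For all large $n$ there is a family of $n$-node causal bandits, with ternary variables and one reward parent, such that:*

- *each member has an atomic policy, depending only on its unlabeled graph, with expected regret $O(\sqrt{\log n})$ at every horizon;*
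- *at every horizon of at least $n$ rounds, every fixed atomic policy has expected regret $\Omega(n)$ on some member.*

## 5 Partial Order Parent Search Algorithm

POPS guesses the ancestral relations among the interventions of a good learner, and then samples nodes that have those relations.

> **Algorithm 1 (POPS).** Let $Q$ be the set of all nodes intervened on so far. In each round, advance each of the following four threads by one intervention, answering repeats from memory. As soon as $|C(Q)|=1$, stop and return its element.
>
> 1. Run RAPS, using only this thread's answers.
> 2. Intervene on independent uniformly random nodes of $V$.
> 3. Intervene on any node of $(C(Q)\cap V)\setminus Q$.
> 4. Run independent trials, one after another.
>
> **Trial.** Draw $k\ge1$ with probability $2^{-k}$, and draw $\prec$ uniformly from $\Pi_k$. For $j=1,\dots,k$, form
> $$B_j=\{v\in V\setminus\{X_1,\dots,X_{j-1}\} : \text{for all } i<j,\ v\in D(X_i)\iff i\prec j\}.$$
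> If $B_j$ is empty, end the trial. Otherwise intervene on a uniformly random $X_j\in B_j$.

By Lemma 3.1(b), the third thread always has a node available before termination.

We illustrate the trials on a graph $G_{\rm hi}$. It has two sets of sources $T_1,T_2$, each of size $\lfloor n/3\rfloor$, two nodes $Y$ and $P$, and a set $Z$ containing the remaining nodes. Its edges are
$$T_1\to Z\cup\{P,Y\},\qquad T_2\to Z\cup\{P\},\qquad Y\to P,$$
where an arrow between sets stands for all edges from the first set to the second.

With constant probability RAPS starts in $T_2$, and must then search the sinks $Z\cup\{P\}$ one at a time. Now consider a trial of length 4 with relations $1\prec3$ and $1,2,3\prec4$. With constant probability $X_1\in T_1$ and $X_2\in T_2$. Then $B_3=\{Y\}$ and $B_4=\{P\}$, and the intervention on the sink $P$ certifies it. So POPS needs $O(1)$ expected interventions, while RAPS needs $\Omega(n)$.

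The analysis of POPS rests on two lemmas, proved in Appendix B.

**Lemma 5.1.** *Let $\mathcal L$ be $G$-correct and let $k\le n$. On $(G,P)$, the nodes of a trial of length $k$ form a certificate with probability at least $\mathbb P\{N_{\mathcal L}\le k\}/|\Pi_k|$.*

**Lemma 5.2.** *For every integer $t\ge0$,*
$$\mathbb E[N_{\rm POPS}]\le4\Bigl(t+\sum_{Y\in V}e^{-t\,d(Y,P)/n}\Bigr).$$

## 6 Analysis of RAPS and Its Cost Formula

The results of this section are proved in Appendix D.

### 6.1 Expected Number of Interventions

**Proposition 6.1.** *There are two families of instances on which POPS costs $O(1)$ and RAPS costs $\Omega(n)$ in expectation. On the first $H=\Omega(n)$, and on the second $H\le4$.*

The first family refutes the universal lower bound. Its proof treats interventions outside the candidate set as redundant. In $G_{\rm hi}$, the second intervention of the successful trial is of this kind, and it is what exposes $Y$.

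The second family refutes the exact formula. Its proof scans a random permutation and skips $X$ whenever an element of $A(P)\triangle A(X)$ has appeared earlier. That element may itself have been skipped, in which case it has eliminated nothing.

### 6.2 The Best Guarantee in Terms of $H$

One might hope that a different learner achieves cost close to $H$. This is impossible even with knowledge of the unlabeled graph.

**Theorem 6.2.** *On every instance, $\mathbb E[N_{\rm POPS}]\le12\sqrt{nH}$. Conversely, for every integer $M$ with $\sqrt n\le M\le n/2$, there is an $n$-node instance with $H=\Theta(M^2/n)$ and*
$$\mathrm{OPT}\ge(M-1)/2=\Omega(\sqrt{nH}).$$

### 6.3 Graphs without V-Structures

A v-structure is a node together with two non-adjacent parents. Without v-structures, the ancestor relation is that of a rooted forest, a fact also used by Choo and Shiragur (2023). In this case the approach of Konobeev et al. can be completed.

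**Proposition 6.3.** *Suppose that each set $A(X)$ is totally ordered by ancestry, as holds in every DAG without v-structures. Then $\mathbb E[N_{\rm RAPS}]=H=\mathrm{OPT}$ for every $P\in V^+$.*

## 7 Generalization to a Worst-Case Parent

The learner defining $\mathrm{OPT}(G,P)$ must be correct for all parents, but only has to be fast for one. We now charge the benchmark for its worst parent:
$$\mathrm{OPT}_{\max}(G)=\inf_{\mathcal L\ G\text{-correct}}\ \max_{P\in V^+}\mathbb E[N_{\mathcal L}(G,P)].$$
The gap remains nearly linear. The proof is in Appendix E.

**Theorem 7.1.** *(i) On every instance with $n\ge10$,*
$$\mathbb E[N_{\rm POPS}(G,P)]=O\!\left(\frac{n\log\log n}{\log^2n}\right)\mathrm{OPT}_{\max}(G).$$

*(ii) For all large $n$ and every agnostic learner $\mathcal L$, some $n$-node instance has*
$$\mathrm{OPT}_{\max}(G)=O(\log n)\qquad\text{and}\qquad\mathbb E[N_{\mathcal L}(G,P)]=\Omega\!\left(\frac{n\log\log n}{\log n}\right).$$

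*(iii) The competitive ratio of RAPS against $\mathrm{OPT}_{\max}$ is $\Theta(n/\log n)$.*

The competitive ratios are summarized below.

| Benchmark | RAPS | Best possible, attained by POPS |
|---|---|---|
| $\mathrm{OPT}(G,P)$ | $\Theta(n)$ | $\Theta(n/\sqrt{\log n})$ |
| $\mathrm{OPT}_{\max}(G)$ | $\Theta(n/\log n)$ | $\Theta(n\log\log n/\log^2n)$ |

## 8 Conclusion

RAPS can be improved by a factor $\Omega(n)$ on individual instances, but no parent search with atomic interventions comes close to instance optimality. The worst-case cost of not knowing the shape of the graph is governed by the number of partial orders. Our hard instances have large degrees, and we leave open the best ratio on bounded-degree graphs, as well as the second-order term in the exponent of Theorem 4.1.

## A Certificates and Symmetry

*Proof of Lemma 3.1.* (a) Suppose the learner stops while some $Y\ne P$ lies in $C(Q)$. The same seed and labeling give the same run on $(G,Y)$, so the learner errs on one of the two instances. For each $Y$ this has probability zero.

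(b) Let $Y,Y'\in C(Q)$ with $Y\in V$. Since $Y\in A(Y)\cap Q$, we have $Y\in A(Y')$. Hence $Y'\in V$, and by symmetry $Y'\in A(Y)$. Acyclicity gives $Y=Y'$. ∎

After interventions on $x_1,\dots,x_{j-1}$, partition the other nodes into *cells* according to which of the sets $D(x_i)$ contain them.

**Lemma A.1.** *Fix an instance and a learner. Condition on the seed, on the first $j-1$ nodes intervened on, and on all labeled answers so far. If the learner continues, its next node is uniform on a cell determined by this conditioning.*

*Proof.* Let $\sigma:V\to[n]$ be the labeling. For a fixed seed, the conditioning event is the set $\Sigma$ of labelings with prescribed values of $\sigma(x_i)$ and $\sigma(D(x_i))$ for $i<j$. Indeed, every such labeling reproduces the run step by step.

All labelings in $\Sigma$ assign the same set of labels to each cell, and $\Sigma$ is invariant under permutations within cells. The next label chosen is constant on $\Sigma$. The node carrying it is therefore uniform on one cell. ∎

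**Lemma A.2.** *Consider a random instance on a fixed node set, and assign to each node a fixed reference answer. Suppose that each node's true answer differs from its reference answer with probability at most $1/M$, and that $P$ takes each value with probability at most $1/M$. Then every learner satisfies*
$$\mathbb P\{N\le t\text{ and the output is correct}\}\le(t+1)/M.$$
*Consequently, $\mathbb E[N]\ge\lfloor M/3\rfloor/3$ if the success probability is at least $2/3$, and $\mathbb E[N]\ge(M-1)/2$ if it is 1.*

*Proof.* Fix the seed and labeling, and run the learner on the reference answers for at most $t$ interventions. The true run departs from this run only if one of these fixed nodes has a different answer. This has probability at most $t/M$. If the reference run stops, its output is a fixed hypothesis, which is correct with probability at most $1/M$.

For the first consequence, take $t=\lfloor M/3\rfloor-1$, which gives $\mathbb P\{N>t\}\ge1/3$. For the second, sum $\mathbb P\{N>t\}\ge1-(t+1)/M$ over $0\le t<M$. ∎

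## B Upper Bounds

*Proof of Lemma 5.1.* If $\mathcal L$ stops before making $k$ interventions, let it continue with the smallest unused labels. For a sequence $x=(x_1,\dots,x_k)$ of distinct nodes, let $B_j(x)$ be the cell of $x_j$ after interventions on $x_1,\dots,x_{j-1}$. Put
$$w(x)=\prod_{j=1}^k\frac1{|B_j(x)|}.$$

By Lemma A.1 and the chain rule, $\mathcal L$ begins with $x$ with probability at most $w(x)$. Supersets of certificates are certificates, so Lemma 3.1(a) gives
$$\mathbb P\{N_{\mathcal L}\le k\}\le\sum_{x\text{ a certificate}}w(x).$$

Define $i\prec_xj$ to mean that $i<j$ and $x_j\in D(x_i)$. Reachability is transitive, so $\prec_x$ belongs to $\Pi_k$. A trial of length $k$ draws this pattern with probability $1/|\Pi_k|$, and then produces $x$ with probability exactly $w(x)$. Summing over the sequences that form certificates proves the lemma. ∎

*Proof of Theorem 4.1(i).* POPS is correct because $P$ always lies in $C(Q)$, and it uses at most $n$ distinct nodes. By Lemma 3.1(a), it stops no later than its RAPS thread does. This gives the first two bounds.

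Let $k=\lceil\mathrm{OPT}\rceil\le n$. By Markov's inequality,
$$\sup_{\mathcal L\ G\text{-correct}}\mathbb P\{N_{\mathcal L}\le k\}\ge1-\frac{\mathrm{OPT}}{k+1}\ge\frac1{k+1}.$$
By Lemma 5.1, each trial therefore yields a certificate with probability
$$p\ge\frac{2^{-k}}{(k+1)|\Pi_k|}.$$

The trials are independent and identically distributed, with mean length at most 2. By Wald's identity, the fourth thread finds a certificate within $2/p$ expected rounds. Using (1),
$$\mathbb E[N_{\rm POPS}]\le2^{k+3}(k+1)|\Pi_k|\le2^{\mathrm{OPT}^2/4+O(\mathrm{OPT})}.\qquad∎$$

*Proof of Lemma 5.2.* Draw the first $t$ samples of the second thread in advance. Call $Y\in V$ a survivor if none of them lies in $A(Y)\triangle A(P)$. This has probability at most $e^{-t\,d(Y,P)/n}$.

After round $t$, the set $C(Q)\cap V$ contains only survivors. Each further round either ends the run or uses up a survivor in the third thread. Once all survivors are in $Q$, the run has ended by Lemma 3.1(b). So the number of rounds is at most $t$ plus the number of survivors. ∎

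## C Lower Bound for Agnostic Learners

### C.1 Construction

For $a\ge2$, let $\mathcal Z_a$ consist of all subsets of $[a]$ other than $[1],[2],\dots,[a]$. Put $m=|\mathcal Z_a|=2^a-a\ge2^{a-1}$. The *address graph* has layers
$$L_1=\{U_1,\dots,U_a\},\qquad L_2=\{W_z:z\in\mathcal Z_a\},$$
with an edge $U_i\to W_z$ whenever $i\in z$.

The node $U_i$ has $2^{a-1}-(a-i+1)$ children in $L_2$, and these numbers are distinct. A learner that knows the two layers and intervenes on all of $L_1$ can therefore identify each $U_i$, and hence each $W_z$.

Let $2\le M\le\binom ma$ and $n\ge6(2^a+2M)$, and put $u=\lfloor n/6\rfloor$. Fix a family $\mathcal F$ of $M$ distinct $a$-element subsets of $\mathcal Z_a$. Extend the address graph to an $n$-node DAG $G_0$ as follows.

1. Add a layer $L_3=\{Y_f:f\in\mathcal F\}$, with an edge $W_z\to Y_f$ whenever $z\in f$.
2. Add a layer $L_4$ of $M$ sinks, with edges $L_1\cup L_2\cup L_3\to L_4$.
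3. Add four sets $T_1,\dots,T_4$ of $u$ sources each. Let the remaining nodes form a set $\Gamma$ of sinks, and add the edges $T_i\to\Gamma\cup L_i\cup\dots\cup L_4$.

The four layers contain $2^a+2M\le u$ nodes in total, so $|\Gamma|\ge u$.

For $f\in\mathcal F$ and $P\in L_4$, obtain $G_{f,P}$ from $G_0$ by deleting the edges from $Y_f$ to $L_4\setminus\{P\}$.

**Lemma C.1.** $\mathrm{OPT}(G_{f,P},P)\le2a+30$.

*Proof.* A node of $T_i$ has exactly $1+|\Gamma|+|L_i|+\dots+|L_4|>u$ descendants, and every node outside the sets $T_i$ has at most $u$. An intervention therefore reveals whether its node belongs to some $T_i$, and to which one. Consider the following learner.

1. Sample uniform nodes until a node of each $T_i$ has appeared. This takes at most $4n/u\le28$ expected interventions. The differences of their proper descendant sets are $L_1$, $L_2$ and $L_3$.
2. Intervene on the $a$ nodes of $L_1$, which identifies each $W_z$.
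3. Intervene on the $a$ nodes $W_z$ with $z\in f$. All members of $\mathcal F$ have size $a$, so the only common descendant of these nodes in $L_3$ is $Y_f$.
4. Intervene on $Y_f$, and then on its only child.

If the learner now holds a certificate, it answers. Otherwise it first intervenes on all remaining nodes. It is thus $G_{f,P}$-correct. When the parent is $P$, the last intervention of step 4 returns $D(P)=\{P\}$ and reward bit 1, which certifies $P$. ∎

**Lemma C.2.** *Every agnostic learner has expected cost at least $\lfloor M/3\rfloor/3$ on some instance $(G_{f,P},P)$.*

*Proof.* Choose $f$ and $P$ uniformly and independently. Let the reference answer at $X$ be its descendant set in $G_0$, together with the bit $\mathbb I\{X\notin L_4\cup\Gamma\}$.

Every proper ancestor of $Y_f$ has its own edges to all of $L_4$. The deletion therefore changes only the descendant set of $Y_f$. The reference bit is wrong only at $P$. Thus each node deviates from its reference answer with probability at most $1/M$, and Lemma A.2 applies. ∎

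### C.2 Choice of Parameters

*Proof of Theorem 4.1(ii).* Set
$$a=\min\left\{\lfloor k/2\rfloor-15,\ \lfloor\log(n/18)\rfloor\right\},\qquad M=\min\left\{\lfloor n/18\rfloor,\ \binom ma\right\}.$$
For $c$ large enough, $a\ge5$. We have $2^a+2M\le n/6$ and $2a+30\le k$, so the construction applies and its instances have $\mathrm{OPT}\le k$. Moreover,
$$\binom ma\ge(m/a)^a\ge2^{a^2-a-a\log a}.$$

If $a=\lfloor k/2\rfloor-15$, the right side is $2^{k^2/4-O(k\log k)}$. Otherwise $a=\lfloor\log(n/18)\rfloor$. Since $a\ge5$, the right side is then at least $2^{a+1}>n/18$, so $M=\lfloor n/18\rfloor$. In both cases Lemma C.2 gives the claim. ∎

*Proof of Corollary 4.2.* For the lower bound, take $k=\lceil3\sqrt{\log n}\rceil$ in Theorem 4.1(ii).

For the upper bound, if $\mathrm{OPT}\le\sqrt{\log n}$, then POPS costs at most $n^{1/4+o(1)}$ and $\mathrm{OPT}\ge1$. Otherwise it costs at most $n\le(n/\sqrt{\log n})\,\mathrm{OPT}$.

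The ratio of RAPS is at most $n$, and the graph $G_{\rm hi}$ of Section 5 shows that it is $\Omega(n)$. ∎

*Proof of Corollary 4.3.* Use the parameters above with $k=\lceil3\sqrt{\log n}\rceil$, so that $M=\lfloor n/18\rfloor$ for large $n$. Let the variables take values in $\{0,1,2\}$. A node that is not intervened on equals 1 if some parent is nonzero, and 0 otherwise. The reward is half the value of $P$. Then $do(P=2)$ earns 1 and every other atomic arm earns at most $1/2$.

The learner of Lemma C.1, followed by $do(P=2)$ forever, has expected regret at most $2a+30$.

Now fix a policy and choose $f,P$ uniformly. Until the policy intervenes on $Y_f$ or $P$, its observations are determined by the reference answers. As in Lemma A.2, it reaches one of these nodes within $t=\lfloor M/2\rfloor$ rounds with probability at most $1/2$. Its average regret is therefore at least $t/4$. ∎

## D The Cost Formula

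*Proof of Proposition 6.1.* The first family is $G_{\rm hi}$, whose costs were derived in Section 5. Each $X\in Z$ has $S_X=\{X,P,Y\}$, so $H\ge|Z|/3$.

For the second family, take sets of sources $T_1,T_2$ of size $s=\lfloor n/3\rfloor$, a sink $P$, and a set $Z$ containing the remaining nodes. The edges are $T_1\to Z\cup\{P\}$ and $T_2\to Z$. Every source $X$ has $S_X\supseteq T_1\cup\{P\}$, and every $X\in Z$ has $S_X\supseteq T_2\cup\{P\}$. Hence
$$H\le1+\frac{n-1}{s+1}\le4.$$

With probability $s/n$, RAPS starts in $T_1$ and then needs $(|Z|+2)/2$ further interventions on average. A trial of length 3 with the single relation $1\prec3$ has $X_1\in T_1$ and $X_2\in T_2$ with constant probability. Then $B_3=\{P\}$, so POPS costs $O(1)$. ∎

The formula already fails on the four-node graph in Figure 1 of Konobeev et al., whose edges are $X_1\to P$ and $\{X_1,P,X_3\}\to X_2$. Given that RAPS starts at $X_1$, $P$, $X_2$ or $X_3$, its expected cost is $3$, $2$, $17/6$ or $5/2$, respectively. The mean is $31/12$, whereas $H=7/3$.

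*Proof of Theorem 6.2.* Since $1\le H\le n$, the integer $t=\lceil\sqrt{nH}\rceil$ is at most $n$. Using $|S_Y|\le1+d(Y,P)$,
$$e^{-t\,d(Y,P)/n}\le\frac1{1+t\,d(Y,P)/n}\le\frac{n/t}{|S_Y|}.$$
Lemma 5.2 now gives $\mathbb E[N_{\rm POPS}]\le4(t+nH/t)\le12\sqrt{nH}$.

For the converse, take $M$ sinks, one of which is $P$, and $n-M$ sources. Let $s=\lfloor n/M\rfloor-1\ge1$. Exactly $s$ special sources point only to $P$, and the other sources point to all sinks. Then
$$H=1+\frac{n-M}{n-M+1}+\frac{M-1}{s+2}=\Theta(M^2/n).$$

Choose $P$ and the set of special sources uniformly. All resulting instances are isomorphic, so a $G$-correct learner is correct on each of them and has the same expected cost on each.

In the reference answers, each source reaches all sinks and has bit 1, and each sink reaches only itself and has bit 0. A source deviates with probability $s/(n-M)\le1/M$, and a sink with probability $1/M$. Lemma A.2 gives $\mathrm{OPT}\ge(M-1)/2$. ∎

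*Proof of Proposition 6.3.* Without v-structures, the parents of a node $X$ are pairwise adjacent. If $X$ has parents, the topologically last one, $W$, satisfies $A(X)=A(W)\cup\{X\}$. By induction every ancestor set is totally ordered.

Assume this property. We first show that
$$X\in S_Y\implies S_X\subseteq S_Y.\tag{2}$$
The case $X=Y$ is trivial, and two cases remain.

- Suppose $X\in A(Y)\setminus A(P)$. Then $A(X)\setminus A(P)\subseteq S_Y$. Any $W\in A(P)\cap A(Y)$ is comparable with $X$ and is not its descendant, so $W\in A(X)$. Hence $A(P)\setminus A(X)\subseteq A(P)\setminus A(Y)\subseteq S_Y$.
- Suppose $X\in A(P)\setminus A(Y)$. Then $S_X=A(P)\cap D(X)$, and no descendant of $X$ lies in $A(Y)$.

Call $Y\in V$ *live* if $S_Y\cap Q=\emptyset$. The live nodes are $(C(Q)\cap V)\setminus Q$. They form a single cell, and in a run of RAPS they are exactly the candidates. By (2), an intervention on a node that is not live leaves the live set unchanged.

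RAPS can be run by scanning a uniform permutation and intervening on each node that is live when reached. If an element $X$ of $S_Y$ precedes $Y$, then some element of $S_X\subseteq S_Y$ is intervened on before $Y$ is reached. So RAPS intervenes on $Y$ exactly when $Y$ comes first in $S_Y$. This gives $\mathbb E[N_{\rm RAPS}]=H$.

Next, a certificate leaves no live node. The only possible one is $P$, when $P\in V$. Let $Y$ be the last proper ancestor of $P$, or $\varnothing$ if there is none. Then $A(Y)\triangle A(P)=\{P\}$, so every certificate contains $P$.

Let $r(\Lambda)$ be the expected remaining cost of RAPS from the live set $\Lambda$. By Lemma A.1, each intervention of any learner is, given the past, either uniform on $\Lambda$ or outside $\Lambda$. It lowers $r(\Lambda)$ in conditional expectation by 1 in the first case and by 0 in the second. A $G$-correct learner must lower it from $H$ to 0, so its expected cost is at least $H$. ∎

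## E Worst-Case Parent

### E.1 Upper Bound

*Proof of Theorem 7.1(i).* Let $w=\mathrm{OPT}_{\max}(G)$ and $k=\lfloor4w\rfloor$. Take a $G$-correct learner with expected cost at most $2w$ for every parent. For each parent, it stops within $k$ interventions with probability at least $1/2$. We claim that for every $r\ge0$,
$$\bigl|\{Y\in V^+:d(Y,P)\le r\}\bigr|\le2\sum_{i\le r}\binom ki.\tag{3}$$

By averaging, there are a seed and a labeling under which the learner identifies at least half of these hypotheses within $k$ interventions. For each such $Y$, record the set of steps at which the run on $(G,Y)$ intervenes on a node of $A(Y)\triangle A(P)$. This is a subset of $[k]$ of size at most $r$. Given $G$ and $P$, it determines the reward bits one after another, and hence determines $Y$. This proves (3).

Taking $r=n$ gives $n+1\le2^{k+1}$. Thus $w=\Omega(\log n)$, and $k\ge\ell:=\ln n$ for $n\ge10$. Now put $\theta=\ell/(4k)\le1$ and $r=\theta\ell/4$. Then
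$$\sum_{i\le r}\binom ki\le\theta^{-r}(1+\theta)^k\le e^{r/\theta+\theta k}=\sqrt n.$$

Apply Lemma 5.2 with $t=\lceil(n/r)\ln\ell\rceil$. By (3), at most $2\sqrt n$ nodes have $d(Y,P)\le r$, and every other node contributes at most $1/\ell$. Therefore
$$\mathbb E[N_{\rm POPS}]\le4\left(\frac{16kn\ln\ell}{\ell^2}+1+2\sqrt n+\frac n\ell\right)=O\!\left(\frac{wn\ln\ell}{\ell^2}\right).\qquad∎$$

### E.2 Lower Bound

Let $a=\lfloor\log(n/6)\rfloor$. Take the address graph $L_1,L_2$ of Appendix C, with $|L_2|=m=2^a-a$, and add a layer of sinks
$$L_3=\{Z_y:y\in\{0,1\}^a\}.$$
The three layers contain $2^{a+1}\le n/3$ nodes.

Split the other nodes into two directed paths $T_1,T_2$ with $0\le|T_1|-|T_2|\le1$. The last node of $T_1$ points to all of $L_1\cup L_2\cup L_3$. The last node of $T_2$ points to all of $L_2\cup L_3$.

Choose distinct *keys* $K_1,\dots,K_a\in L_2$. The key $K_j$ points to $Z_y$ exactly when $y_j=1$. Every other node of $L_1\cup L_2$ points to all of $L_3$.

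**Lemma E.1.** *For every choice of keys, $\mathrm{OPT}_{\max}(G)=O(\log n)$.*

*Proof.* The learner has four phases. The first three do not use the reward bits to choose nodes.

*Finding the sources.* Scan $V$ in random order, intervening on each node that lies in no descendant set seen so far. A node $X$ is chosen exactly when it comes first in $A(X)$. Every node in the layers has at least $|T_1|\ge n/3$ ancestors, so the expected cost is
$$\sum_X\frac1{|A(X)|}\le2(1+\ln n)+1.$$
Both sources are chosen. They are recognized as the chosen nodes that descend from no other chosen node, and the source of $T_1$ has more descendants. Their descendant sets determine $T_1\cup L_1$, $T_2$ and $L_2\cup L_3$.

*Finding $L_1$.* A node of $T_1\cup L_1$ lies on $T_1$ exactly when it has a proper descendant in this set. Scan the set in a fresh random order. Skip a node if it is not a descendant of some node of $T_1$ already chosen in this phase, and intervene on it otherwise. Every node of $L_1$ is chosen and recognized. The $i$-th node from the end of $T_1$ is chosen with probability $1/i$. The expected cost is at most $a+1+\ln n$.

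*Finding the keys.* The descendant counts identify each $U_i$. Within $L_2\cup L_3$, the nodes of $L_3$ are exactly the common descendants of all the $U_i$, because $[a]\notin\mathcal Z_a$. The learner thus identifies each $W_z$, and intervenes on the $a$ keys.

*Finding the parent.* The reward bits at the two sources distinguish the sets $\{\varnothing\}$, $T_1\cup L_1$, $T_2$ and $L_2\cup L_3$. Within these sets, the bits at $L_1$ single out each $U_i$ and each $W_z$, and the bits at the keys distinguish the $Z_y$. So either $P$ is determined, or it lies on a known one of the two paths. In the latter case run RAPS on that path, which costs at most $2(1+\ln n)$ by Proposition 6.3. ∎

*Proof of Theorem 7.1(ii).* Choose the sequence of keys uniformly, and independently choose $P=Z_y$ uniformly. Put
$$t=\left\lfloor\frac{m\log a}{24a}\right\rfloor,\qquad j=\left\lfloor\frac{\log a}2\right\rfloor.$$
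Let $J$ be the number of keys among the first $t$ interventions.

The answer at a non-key node does not depend on where the keys are. Condition on $y$, the seed, the labeling, the run so far, and which keys have been hit at which steps. The remaining keys are then uniformly placed among the untouched nodes of $L_2$. Hence
$$\mathbb E[J]\le\frac{ta}{m-t}\le\frac{\log a}{12},$$
and Markov's inequality gives $\mathbb P\{J>j\}\le1/6$.

Now fix the keys, the seed and the labeling. Consider the values of $y$ for which the learner answers correctly with $N\le t$ and $J\le j$. For each, record two things:

- the reward bits received at keys, padded with zeros to length $j$;
- the step at which $Z_y$ is intervened on, or 0 if it never is.

This record determines every answer in the run, and therefore determines $y$. So there are at most $(t+1)2^j$ such values. For large $n$,
$$\mathbb P\{N\le t\text{ and the output is correct}\}\le\frac16+\frac{(t+1)\sqrt a}{2^a}\le\frac13.$$

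An agnostic learner thus has $\mathbb P\{N>t\}\ge1/3$. Since $m\ge2^{a-1}>n/24$, some instance has expected cost at least $t/3=\Omega(n\log\log n/\log n)$. Lemma E.1 completes the proof. ∎

*Proof of Theorem 7.1(iii).* RAPS costs at most $n$, and Appendix E.1 showed that $\mathrm{OPT}_{\max}=\Omega(\log n)$ for every graph. This gives the upper bound.

For the lower bound, take the graph above with $P\in L_3$. RAPS starts at a non-key node of $L_2$ with probability $(m-a)/n=\Omega(1)$. It then searches the $2^a=\Omega(n)$ sinks one at a time, while $\mathrm{OPT}_{\max}=O(\log n)$ by Lemma E.1. ∎
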